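\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\smin}{smin}

\title{Table Lookup: A Short Proof of Depth Separation\\ for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Jiang, Bao and Li recently separated single-layer from two-layer Transformers using the smallest inner product among $T$ tokens. Two layers reach precision $\varepsilon$ with $O(\varepsilon^{-1})$ parameters, whereas one layer with $H$ heads of dimension $n$ needs $\Omega(\varepsilon^{-k})$, where $k=\frac{T-H-1}{H(n+1)+1}-1$. We give a short, self-contained proof of this theorem. The target contains a table lookup: $T-1$ tokens store one real number each, and the last token selects one of them. A single layer sees the table only through $H(n+1)$ bounded numbers, so counting tables gives the lower bound, with the larger exponent $\frac{T-1}{H(n+1)}-1$. The same inputs show that if the encoder is continuous and $T\ge H(n+1)+2$, the single-layer error cannot tend to zero at any parameter count.
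\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} are built by stacking attention layers, and a basic task for their approximation theory is to measure what an additional layer buys. Yu, Jiang, Bao and Li \cite[Theorem~1]{infoflow} gave a quantitative answer for the target
\begin{equation}\label{eq:target}
F(X_T)=\min_{1\le s,t\le T}2\bigl(1+x(s)^\top x(t)\bigr),\qquad x(t)\in[-1,1]^3 .
\end{equation}
With two layers its parameter cost is $O(\varepsilon^{-1})$. With one layer the cost is at least a power of $1/\varepsilon$ whose exponent is linear in $T$. This separation is the starting point of their InfoFlow framework.

Most of their proof concerns the lower bound. It selects a token and a position of maximal attention for each head, and finds a spherical cap that avoids these tokens. A pigeonhole argument on ordered grids in the cap gives two sequences with close attention outputs. These sequences may have the same target value, so the grid positions where they agree are overwritten. A chain of estimates in ten auxiliary quantities per head then shows that the attention outputs are still close.

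We replace this with one family of inputs, chosen independently of the model, in which any difference between two prefixes is exposed by a suitable last token. There are no maximizers to select and no sequences to repair.

This paper makes three contributions.
\textbf{I}: We prove the single-layer lower bound in three short steps, under the original hypotheses and with a larger exponent (Theorem~\ref{thm:main}, first part).
\textbf{II}: We give a compact version of the original two-layer construction, with explicit feed-forward blocks that obey the weight bound (Theorem~\ref{thm:main}, second part).
\textbf{III}: As a by-product, we obtain a positive error floor for single-layer Transformers with continuous encoders (Theorem~\ref{thm:floor}).

\section{Related Work}

Approximation results for Transformers include universality \cite{yun} and rates for a single layer \cite{jiang}. Parameter lower bounds of the form $\varepsilon^{-cT}$ were obtained in \cite{heads} by combining the pigeonhole principle with the fact that a narrow network with bounded weights has a small Lipschitz constant. The proof in \cite{infoflow}, which is the only earlier proof of the separation known to us, adapts that argument. We keep these two ingredients.

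A second line of work splits the input between two parties and observes that a head needs only a partial softmax numerator and denominator from each \cite{sanford23,peng,bhattamishra,sanford24}. At finite precision this reduces lower bounds to communication complexity, where table lookup is the classical index problem. Closest to our argument is Kozachinskiy \cite{kozachinskiy}, who combines this split with a binary table and a query token. He works at infinite precision and bounds the VC dimension of a ReLU readout. The split and the lookup idea come from these works. We add an embedding of a real-valued table into \eqref{eq:target}, and a bounded substitute for the softmax denominator that makes counting possible at every temperature.

The Borsuk--Ulam theorem is a standard obstruction to continuous encodings of low dimension \cite{devore}. Topological arguments of this kind have been applied to Deep Sets and Janossy pooling \cite{wagstaff,syed} and to encodings of softmax attention states \cite{he}. Theorem~\ref{thm:floor} is another such application. Finally, our two-layer model follows the design in \cite{infoflow}, and its feed-forward blocks use the known emulation of polynomials by finite differences of the activation \cite{lin,deryck}.

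\section{Preliminaries and Mathematical Formulations}\label{sec:prelim}

We use the model of \cite{infoflow}. An input is $X_T=(x(1),\dots,x(T))\in\mathcal X^T$, where $\mathcal X=[-1,1]^3$. Each layer has $H$ heads of dimension $n$, and $E=Hn$. An encoder $P$, which may depend on position, gives the initial states $x_1(t)=P(x(t),t)\in\mathbb R^E$. There is also a classification token, whose initial state $c_1\in\mathbb R^E$ does not depend on the input.

Layer $l$ sends each state $z\in\{x_l(1),\dots,x_l(T),c_l\}$ to
\[
z'=z+W_O\operatorname*{Concat}_{i=1}^{H}
\frac{\sum_{s=1}^T \exp\bigl(\beta\,(W_{Q,i}z)^\top W_{K,i}x_l(s)\bigr)\,W_{V,i}x_l(s)}
     {\sum_{s=1}^T \exp\bigl(\beta\,(W_{Q,i}z)^\top W_{K,i}x_l(s)\bigr)} .
\]
Each layer has its own matrices $W_{Q,i},W_{K,i},W_{V,i}\in\mathbb R^{n\times E}$ and $W_O\in\mathbb R^{E\times E}$. The scale $\beta>0$ is unrestricted.

A feed-forward block of width $w\ge1$ is a map $z\mapsto W_2\,\psi(W_1z+d_1)+d_2$ with $w$ hidden units and a $1$-Lipschitz sigmoidal activation $\psi$. Between layers, a block $F_l$ is applied to every state. After the last layer $L$, a block $\hat F$ produces the output $M(X_T)=\hat F(c_L')\in\mathbb R$. The error of the model is
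\[
\delta(M)=\sup_{X_T\in\mathcal X^T}|F(X_T)-M(X_T)|,
\]
with $F$ as in \eqref{eq:target}. We call a model \emph{bounded} if $\|P(x,t)\|_2\le1$ for all $x,t$, and all entries of its attention matrices and feed-forward weight matrices lie in $[-1,1]$. These are the constraints of \cite[Appendix~A.1]{infoflow}.

\section{Structural Mechanisms of the Depth Separation}

\subsection{Depth Separation by Table Lookup}

\begin{theorem}[Informal]\label{thm:main}
For bounded Transformers and the target \eqref{eq:target}:
\begin{enumerate}
\item One layer with $H$ heads of dimension $n$ needs $\Omega(\varepsilon^{-\kappa})$ parameters to reach error $\varepsilon$, where $\kappa=\frac{T-1}{H(n+1)}-1$.
\item Two layers, each with one head of dimension $6$, reach error $\varepsilon$ with $O(\varepsilon^{-1})$ parameters.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the formal statement and the whole proof. Since
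\[
\frac{T-1}{H(n+1)}\;>\;\frac{T-H-1}{H(n+1)+1}\;\ge\;\frac{T-2H}{H(n+1)+1},
\]
the theorem implies both the formal and the informal version of \cite[Theorem~1]{infoflow}, which use the second and third fraction respectively. The lower bound rests on two mechanisms.

\paragraph{Mechanism I: The target reads a table.}
Store numbers $r_1,\dots,r_{T-1}$ close to $1$ as the lengths of tokens that point in distinct directions $b_1,\dots,b_{T-1}$ of the positive octant. If the last token is $-b_j$, the smallest inner product is $-r_j$. An accurate model must therefore retain every entry of the table.

\paragraph{Mechanism II: A head keeps $n+1$ bounded numbers.}
A head sees the table through its mean value in $\mathbb R^n$ and its total softmax weight $Z$. The weight $Z$ has no uniform bound, which obstructs counting. However, $Z$ matters only through the shares of attention $p_1,\dots,p_{T-1}$ that the possible last tokens would receive. All these shares decrease as $Z$ grows, so none of them can change by more than their sum does. The sum lies in $[0,T-1]$, and we use it in place of $Z$.

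\subsection{An Error Floor for Continuous Encoders}

Theorem~\ref{thm:main} assumes no regularity of the encoder. If the encoder is continuous, two well-separated tables become exactly indistinguishable.

\begin{theorem}[Informal]\label{thm:floor}
If $T\ge H(n+1)+2$, a single-layer Transformer with a continuous encoder has error at least $(H(n+1))^{-2}$ on the target \eqref{eq:target}, whatever its weights and feed-forward width.
\end{theorem}

The formal statement and proof are in Appendix~\ref{app:floor}. The condition on $T$ holds whenever $\kappa>0$. Thus, for continuous encoders, the parameter cost is infinite at small $\varepsilon$ throughout the range where the lower bound is nontrivial. The proof of Theorem~\ref{thm:main} does not use this result.

\section{Discussion and Outlook}

The separation comes from a count of dimensions. One layer must summarize $T-1$ numbers by $H(n+1)$ numbers without knowing which will be requested. With two layers, the last token can first look up its own entry. The lower bound uses the target only through the lookup identity \eqref{eq:lookup}, so it applies to any other target with such an identity. We do not determine the best exponent for discontinuous encoders, or the best error floor for continuous ones.

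\paragraph{Limitation}
As in the original theorem, error is measured in the uniform norm, the output is read from a classification token, and the two-layer model uses $\tanh$ and a scale $\beta$ that grows as $\varepsilon\to0$. We do not address the other results of \cite{infoflow} or the predictions of InfoFlow.

\begin{thebibliography}{99}
\small

\bibitem{bhattamishra} S. Bhattamishra, M. Hahn, P. Blunsom and V. Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. arXiv:2406.09347, 2024.

\bibitem{borsuk} K. Borsuk. Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are. \emph{Fundamenta Mathematicae} 20, 1933.

\bibitem{deryck} T. De Ryck, S. Lanthaler and S. Mishra. On the approximation of functions by tanh neural networks. arXiv:2104.08938, 2021.

\bibitem{devore} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica} 63, 1989.

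\bibitem{he} J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.

\bibitem{jiang} H. Jiang and Q. Li. Approximation rate of the Transformer architecture for sequence modeling. \emph{NeurIPS}, 2024.

\bibitem{kozachinskiy} A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

\bibitem{lin} H. W. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? \emph{Journal of Statistical Physics} 168, 2017.

\bibitem{peng} B. Peng, S. Narayanan and C. Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164, 2024.

\bibitem{sanford23} C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of Transformers. arXiv:2306.02896, 2023.

\bibitem{sanford24} C. Sanford, D. Hsu and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

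\bibitem{syed} A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. arXiv:2107.01959, 2021.

\bibitem{infoflow} P. Yu, H. Jiang, Z. Bao and Q. Li. InfoFlow: A framework for multi-layer Transformer analysis. arXiv:2605.17930, 2026.

\bibitem{heads} P. Yu, H. Jiang, Z. Bao, R. Yu and Q. Li. The effect of attention head count on Transformer approximation. \emph{ICLR}, 2026. arXiv:2510.06662.

\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020.

\end{thebibliography}

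\appendix

\section{Formal Statements and Proofs of Theorems}

\subsection{Formal statement and proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{theorem}[Formal Version of Theorem~\ref{thm:main}]
Let $T,H,n\ge1$ and $0<\varepsilon\le1$, and put $D=H(n+1)$.
\begin{enumerate}
\item Let $M$ be a bounded single-layer Transformer with $H$ heads of dimension $n$ and $\delta(M)\le\varepsilon$. Then the width $w$ of $\hat F$, and hence the parameter count of $M$, is at least
\[
c\,\varepsilon^{\,1-(T-1)/D},
\]
where $c>0$ depends only on $T,H,n$.
\item There is a bounded two-layer $\tanh$ Transformer $M$, with one head of dimension $6$ in each layer, that has $\delta(M)\le\varepsilon$ and at most $C/\varepsilon$ parameters. The constant $C$ is absolute.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch}
For the first part, we store a table in the input, show that the output is Lipschitz in a bounded $D$-dimensional summary of the table, and count tables. For the second part, each layer takes one of the two minima in \eqref{eq:target}.

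\begin{proof}
\textbf{First Part of Theorem~\ref{thm:main}.}
The case $T=1$ is trivial, so let $m=T-1\ge1$.

\medskip\noindent\emph{Step 1: The table.}
Fix distinct unit vectors $b_1,\dots,b_m\in[0,1]^3$ and a number $\rho\in(0,1)$ with $b_s^\top b_t\le\rho$ for all $s\ne t$. These choices depend only on $T$. For $r\in[\rho,1]^m$ and $1\le j\le m$, define
\[
X(r,j)=(r_1b_1,\dots,r_mb_m,\,-b_j)\in\mathcal X^T .
\]
The only inner products that can be negative are the numbers $-r_tb_t^\top b_j$. This number equals $-r_j$ for $t=j$, and is at least $-\rho\ge-r_j$ for $t\ne j$. Hence
\begin{equation}\label{eq:lookup}
F(X(r,j))=2-2r_j .
\end{equation}

\medskip\noindent\emph{Step 2: The summary.}
Fix a head. A token $x$ at position $t$ has weight $\exp(\beta(W_Qc_1)^\top W_KP(x,t))>0$ and value $W_VP(x,t)\in[-E,E]^n$. Neither depends on the other tokens. Let $Z(r)$ be the total weight of the first $m$ tokens of $X(r,j)$, and let $u(r)$ be the weighted mean of their values. Let $\lambda_j$ and $v_j$ be the weight and value of the last token. The head outputs
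\begin{equation}\label{eq:head}
A_j(r)=\bigl(1-p_j(r)\bigr)u(r)+p_j(r)\,v_j,
\qquad p_j(r)=\frac{\lambda_j}{Z(r)+\lambda_j}.
\end{equation}
Put $\tau(r)=\sum_{j=1}^m p_j(r)\in[0,m]$. Let $S(r)$ list the pairs $(u(r),\tau(r))$ of all $H$ heads, so that
\[
S(r)\in[-B,B]^D,\qquad B=\max(E,m).
\]

Take two tables $r,r'$, and mark quantities evaluated at $r'$ with a prime. In a given head, every $p_j$ is a decreasing function of the same number $Z$. The differences $p_j-p_j'$ therefore have a common sign, and so $|p_j-p_j'|\le|\tau-\tau'|$. It follows that
\[
\|A_j-A_j'\|_\infty=\bigl\|(1-p_j)(u-u')+(p_j-p_j')(v_j-u')\bigr\|_\infty\le3E\,\|S-S'\|_\infty .
\]
In the maximum norm, a matrix with $q$ columns and entries in $[-1,1]$ is $q$-Lipschitz. Thus $W_O$ is $E$-Lipschitz and $\hat F$ is $Ew$-Lipschitz, which gives, for every $j$,
\begin{equation}\label{eq:lip}
|M(X(r,j))-M(X(r',j))|\le3E^3w\,\|S(r)-S(r')\|_\infty .
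\end{equation}

\medskip\noindent\emph{Step 3: Counting.}
Let $G$ be the set of tables with all entries in $(\rho+2\varepsilon\mathbb Z)\cap[\rho,1]$. Distinct $r,r'\in G$ satisfy $|r_j-r_j'|\ge2\varepsilon$ for some $j$. By \eqref{eq:lookup}, the targets at $X(r,j)$ and $X(r',j)$ differ by at least $4\varepsilon$, so the outputs of $M$ differ by at least $2\varepsilon$. By \eqref{eq:lip},
\[
\|S(r)-S(r')\|_\infty\ge\Delta:=\frac{2\varepsilon}{3E^3w}.
\]
Cover $[-B,B]^D$ by at most $(1+2B/\Delta)^D$ half-open cubes of side $\Delta$. Each cube contains $S(r)$ for at most one $r\in G$, so
\[
\Bigl(\frac{1-\rho}{2\varepsilon}\Bigr)^{m}\le|G|\le\Bigl(1+\frac{3BE^3w}{\varepsilon}\Bigr)^{D}\le\Bigl(\frac{4BE^3w}{\varepsilon}\Bigr)^{D}.
\]
Taking $D$-th roots gives $w\ge c\,\varepsilon^{1-m/D}$ with $c=\bigl(\frac{1-\rho}{2}\bigr)^{m/D}/(4BE^3)$.

\bigskip\noindent
\textbf{Second Part of Theorem~\ref{thm:main}.}
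Put $\eta=\varepsilon/4$ and $\beta=18T/\varepsilon$. We need two elementary approximations.

\medskip\noindent\emph{Minima.}
For $a\in\mathbb R^T$ and $\gamma>0$, let $\smin_\gamma(a)=\sum_s a_se^{-\gamma a_s}/\sum_s e^{-\gamma a_s}$. Then
\begin{equation}\label{eq:smin}
0\le\smin_\gamma(a)-\min_s a_s\le T/\gamma .
\end{equation}
Indeed, after a shift we may assume $\min_sa_s=0$. The denominator is then at least $1$, and each term of the numerator lies in $[0,1/\gamma]$.

\medskip\noindent\emph{Quadratics.}
Let $g$ be a fixed polynomial map of degree at most $2$ on $[-9,9]^6$. We claim that some $\tanh$ block of width $O(1/\eta)$, with weights and biases in $[-1,1]$, computes each coordinate of $g$ within $\eta$ and each constant coordinate exactly.

For $\psi=\tanh$, the numbers $\psi(1),\psi'(1),\psi''(1)$ are nonzero. A unit with input weights $0$ and bias $1$ therefore supplies any constant exactly. For bounded $z$ and $0<h\le1$, Taylor's theorem gives
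\[
z=\frac{\psi(1+hz)-\psi(1-hz)}{2h\,\psi'(1)}+O(h^2),\qquad
z^2=\frac{\psi(1+hz)+\psi(1-hz)-2\psi(1)}{h^2\,\psi''(1)}+O(h^2).
\]
Each coordinate of $g$ is a linear combination of terms $1$, $z$ and $z^2$, where $z$ is a variable or a sum of two distinct variables. So $O(1)$ units, with input weights in $\{0,\pm h\}$ and output weights $O(h^{-2})$, achieve error $O(h^2)$. Replace each unit by $N=O(h^{-2})$ copies and divide the output weights by $N$, with $N$ large enough to bring them into $[-1,1]$. Taking $h^2$ to be a small constant multiple of $\eta$ proves the claim.

\medskip\noindent\emph{The first layer.}
Write states as $(\xi,\zeta)\in\mathbb R^3\times\mathbb R^3$, and let $f_{ts}=2+2x(t)^\top x(s)\in[-4,8]$. Take $P(x,t)=(x/2,0)$, which has norm less than $1$, and
\[
c_1=0,\qquad W_Q=-I_6,\qquad W_K=W_V=I_6,\qquad W_O(\xi,\zeta)=(0,\xi).
\]
Token $t$ gives token $s$ the score $\frac14-\frac18f_{ts}$. Its new state is $\frac12(x(t),y(t))$, where $y(t)$ is the mean of the $x(s)$ with weights proportional to $e^{-\beta f_{ts}/8}$. By linearity,
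\[
2+2x(t)^\top y(t)=\smin_{\beta/8}(f_{t1},\dots,f_{tT})\in[-4,8].
\]
Let $F_1$ be the block given by the claim for $g(\xi,\zeta)=(2+8\xi^\top\zeta,1,0,0,0,0)$. Then
\[
x_2(t)=(a_t,1,0,0,0,0),\qquad c_2=(a_0,1,0,0,0,0),
\]
with $a_0,\dots,a_T\in[-9,9]$. By \eqref{eq:smin}, $|a_t-\min_sf_{ts}|\le\eta+8T/\beta$ for $1\le t\le T$.

\medskip\noindent\emph{The second layer.}
With $e_1,\dots,e_6$ the standard basis, take
\[
W_Q=-e_1e_2^\top,\qquad W_K=W_V=I_6,\qquad W_O=e_3e_1^\top .
\]
The classification token gives token $t$ the score $-a_t$, so
\[
c_2'=\bigl(a_0,\,1,\,\smin_\beta(a_1,\dots,a_T),\,0,0,0\bigr)\in[-9,9]^6 .
\]
Let $\hat F$ be the block given by the claim for the projection onto the third coordinate. Since $F(X_T)=\min_t\min_sf_{ts}$, a second use of \eqref{eq:smin} yields
\[
\delta(M)\le(\eta+T/\beta)+(\eta+8T/\beta)=\varepsilon .
\]
The model is bounded. Its two blocks have $O(1/\varepsilon)$ parameters and the rest has $O(1)$, with absolute constants.
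\end{proof}

\begin{remark}
For tokens in $[0,1]^3$, compose the target and the encoder with $x\mapsto2x-(1,1,1)$. Both parts then hold unchanged.
\end{remark}

\subsection{Formal statement and proof of Theorem~\ref{thm:floor}}\label{app:floor}

\begin{theorem}[Formal Version of Theorem~\ref{thm:floor}]
Let $D=H(n+1)$ and $T\ge D+2$. Let $M$ be a single-layer Transformer with $H$ heads of dimension $n$, such that $P(\cdot,t)$ is continuous for every $t$. Then $\delta(M)\ge D^{-2}$. The model need not be bounded, and $\hat F$ may be any function.
\end{theorem}

\paragraph{Proof Sketch}
We replace counting by the Borsuk--Ulam theorem \cite{borsuk}: every continuous map from the sphere $\mathbb S^D\subset\mathbb R^{D+1}$ to $\mathbb R^D$ takes the same value at some pair of antipodal points.

\begin{proof}
Repeat Step~1 with $m=D+1$ and
\[
b_j=\Bigl(\cos\frac{(j-1)\pi}{2D},\ \sin\frac{(j-1)\pi}{2D},\ 0\Bigr),\qquad \rho=\cos\frac{\pi}{2D},
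\]
inserting $T-1-m$ zero tokens before the last token. Identity \eqref{eq:lookup} is unaffected, and \eqref{eq:head} holds with $u$ and $Z$ taken over the first $T-1$ tokens.

The pairs $(u(r),Z(r))$ of all heads define a continuous map $[\rho,1]^{D+1}\to\mathbb R^D$. Radial projection from the center identifies the boundary of this cube with $\mathbb S^D$ and respects antipodes. Hence two opposite boundary points $r,r'$ have the same image. They lie on opposite faces, so $|r_j-r_j'|=1-\rho$ for some $j$.

By \eqref{eq:head}, $M$ takes the same value at $X(r,j)$ and $X(r',j)$. By \eqref{eq:lookup}, the two target values differ by $2(1-\rho)$. Therefore
\[
\delta(M)\ge1-\rho=2\sin^2\frac{\pi}{4D}\ge2\Bigl(\frac1D\sin\frac\pi4\Bigr)^2=\frac1{D^2},
\]
where the last inequality uses the concavity of the sine on $[0,\pi/4]$.
\end{proof}

\end{document}
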